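\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}{Question}

\newcommand{\A}{\mathbb{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\vr}[1]{\mathbf{#1}}
\newcommand{\tp}{^{\top}}
\newcommand{\down}{{\downarrow}}
\newcommand{\gen}[2]{\langle #1\rangle_{#2}}
\newcommand{\para}[1]{\subsubsection*{#1}}
\newcommand{\Face}{\textnormal{\textsc{Face}}}
\newcommand{\Sweep}{\textnormal{\textsc{Sweep}}}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Sym}{Sym}
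\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\face}{face}
\DeclareMathOperator{\avg}{avg}

\title{Orbit-finite semidefinite programming\\ over equality and ordered atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An orbit-finite semidefinite program may have infinitely many unknowns and an infinite matrix constraint, but is finite up to renaming of atoms. We consider such programs with rational coefficients, over equality atoms or ordered atoms, and their finitely supported (or finitary) solutions. We prove that each of them can be transformed into one ordinary finite semidefinite program, which is solvable exactly when the original one is, and has the same supremum. The transformation takes exponential time, and polynomial time when atom dimension is fixed. Hence solvability is decidable, and a finite optimum is a computable algebraic number. Over the same atoms, we deduce that one can decide whether an orbit-finite set of polynomial inequalities has a sum-of-squares refutation of a given degree, and whether an orbit-finite set of linear inequalities on inner products is finitely satisfiable. Convexity alone does not explain these results: for the completely positive cone, existence of a finitary solution is undecidable.
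\end{abstract}

\section{Introduction}

Semidefinite programming is the usual next step when linear programming is too weak. It underlies sum-of-squares proofs, vector relaxations of combinatorial problems, and the synthesis of quadratic invariants. Suppose that the variables of such a problem are indexed by tuples of data values, called \emph{atoms}, and that the constraints only compare these values. The resulting program is infinite, but has finitely many unknowns and constraints up to renaming of atoms. It is \emph{orbit-finite}~\cite{Boj}.

Ghosh, Hofman and Lasota~\cite{GHL23} proved that orbit-finite linear programming is decidable when atoms are compared for equality, and that its integer variant is not. Their algorithm rests on averaging a solution over all permutations of the atoms it uses. They left open the case of \emph{ordered} atoms~\cite[Question~2]{GHL23}, where a finite set of atoms has no symmetry to average over. We treat ordered atoms and the semidefinite cone together, and show that the resulting problem reduces exactly to its finite counterpart.

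\begin{example}\label{ex:arrow}
Take an unknown $x_\alpha$ for every atom $\alpha$, and one more unknown $y$. We minimise $y$ subject to
\[
\sum_{\alpha} x_\alpha = 1, \qquad\qquad
\begin{bmatrix} y & 2 & \vr x\tp \\ 2 & 2y & 0 \\ \vr x & 0 & I \end{bmatrix} \succeq 0,
\]
where $I$ is the infinite identity matrix and only finitely many $x_\alpha$ are non-zero. The matrix constraint says that $y>0$ and $y \geq 2/y + \sum_\alpha x_\alpha^2$. Spreading $\vr x$ evenly over many atoms shows that the infimum is $\sqrt 2$. It is irrational and is not attained.
\end{example}

\begin{example}\label{ex:order}
Let atoms be ordered. We seek a positive semidefinite matrix $X$, indexed by atoms and with finitely many non-zero entries, such that
\[
\sum_\alpha X(\alpha,\alpha)=1, \qquad\qquad
X(\alpha,\alpha) \leq \sum_{\beta<\alpha} X(\beta,\alpha) \quad\text{for every atom } \alpha .
\]
There is none. Indeed, if $\alpha$ is the least atom with $X(\alpha,\alpha)>0$, then all earlier rows vanish, and the inequality for $\alpha$ fails. Averaging does not detect this. For $m\geq 3$, the $m\times m$ matrix with all entries $1/m$ satisfies the sum of the inequalities. It violates just one of them, and only by $1/m$.
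\end{example}

\para{Contribution}

Our main result (Theorem~\ref{thm:main}) transforms an orbit-finite semidefinite program with rational coefficients, over equality or ordered atoms, into a finite semidefinite program with the same solvability and the same supremum. As in~\cite{GHL23}, solutions are finitely supported. The transformation takes polynomial time for every fixed \emph{atom dimension}, that is, number of atoms in an index. In that case orbit-finite and ordinary semidefinite feasibility are polynomial-time equivalent. Diagonal matrices give linear programming over ordered atoms as a special case.

The central task is to find the \emph{face} of the semidefinite cone in which the solutions lie. The proof has three parts.
\begin{enumerate}
\item We show that only two kinds of obstruction can confine the solutions to a smaller face. One is an invariant quadratic form, which averaging detects. The other is governed by a single extreme atom, as in Example~\ref{ex:order}.
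\item We give a recursive procedure that finds the face. It detects obstructions of the second kind by sweeping an atom along the order, and its depth is bounded in terms of atom dimension. On the face, averaging preserves both solvability and the supremum.
\item We compile the whole run of the procedure, whose intermediate results may be irrational, into one system of rational matrix inequalities.
\end{enumerate}

We derive two decidability results on infinite families of finite problems. One concerns sum-of-squares refutations of a given degree (Theorem~\ref{thm:sos}), the other configurations of vectors in Euclidean spaces of unbounded dimension (Theorem~\ref{thm:vectors}). Finally, we observe that finitary solvability is undecidable for the completely positive cone (Theorem~\ref{thm:cp}). The decidability border thus runs through convex optimisation.

\para{Related research}

The closest work is~\cite{GHL23}, which covers linear inequalities over equality atoms. Over ordered atoms, nonnegative rational solvability of linear equations is in polynomial time when equations are indexed by single atoms~\cite{HL18}. This was recently extended to continuous reachability in Petri nets with one datum per token~\cite{BFLP}. Linear \emph{equations} of arbitrary atom dimension are solved in~\cite{GHL22} for equality atoms, and in~\cite{GL24,YBK} for ordered and further atoms.

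Symmetry reduction of semidefinite programs is classical~\cite{GP04}, and for many sequences of programs it gives descriptions of constant size~\cite{RSST,LC}. These reductions average over finite or compact groups, which ordered atoms do not provide.

Several of our tools have known antecedents. The bound on chains of equivariant subspaces, and the alternating sums used to prove it, come from~\cite{BFKM}. Lemma~\ref{lem:member} is a version with parameters of the description of such subspaces in~\cite[Theorem~8.14]{YBK}; see also~\cite{HR22}. Lemma~\ref{lem:forms} is a concrete counterpart of Tsankov's classification of unitary representations~\cite{Tsa}. We prove both directly. The use of Pestov's theorem~\cite{Pes} for orbit-finite constraints follows~\cite{KKOT}, and the existence of a dominant coordinate in a definable order is familiar from~\cite{BKL}. Facial reduction is due to Borwein and Wolkowicz~\cite{BW}, and its encoding by matrix inequalities goes back to Ramana~\cite{Ram}. Our sweeps are analogous to the computation of firing sets in continuous Petri nets~\cite{FH}.

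\para{Outline}

Sections~\ref{sec:prelim}--\ref{sec:results} contain the definitions and the results. Sections~\ref{sec:marg} and~\ref{sec:orders} develop the tools, which are used in Sections~\ref{sec:face} and~\ref{sec:finite} to prove the main theorem. The applications are in Section~\ref{sec:appl}, and undecidability in Section~\ref{sec:cp}. Two technical proofs are in the Appendix.

\section{Preliminaries on orbit-finite sets}\label{sec:prelim}

We refer to~\cite{Boj} for the basic facts on sets with atoms recalled here.

\para{Sets with atoms}

The set $\A$ of atoms is a copy of the rationals. For \emph{equality atoms} all its permutations count as automorphisms, and for \emph{ordered atoms} only the increasing ones. For finite $T\subseteq\A$, let $\Aut_T$ be the group of automorphisms fixing $T$ pointwise. Its orbits are called \emph{$T$-orbits}. An object is \emph{$T$-supported} if it is invariant under $\Aut_T$, \emph{finitely supported} if this holds for some $T$, and \emph{equivariant} if it holds for $T=\emptyset$. A finitely supported object $c$ has a least support $\supp(c)$, whose elements we call the \emph{atoms of $c$}.

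An \emph{orbit-finite} set is a finite union of $T$-orbits of finitely supported objects, for some $T$. Its \emph{atom dimension} is the largest number of atoms outside $T$ that one of its elements has. Orbit-finiteness is preserved by finite products and by enlarging $T$.

\para{Ordered atoms}

Every increasing bijection between finite sets of atoms extends to an automorphism. A \emph{gap} of $T$ is a maximal interval of $\A$ disjoint from $T$. Thus a $T$-supported set of atoms is a union of some elements of $T$ and some gaps of $T$.

A \emph{standard set} of dimension $d$ is a finite disjoint union of copies of the sets $\binom{\A}{k}$, for $k\leq d$. The map $c\mapsto\supp(c)\setminus T$ is injective on each $T$-orbit. Therefore a $T$-supported orbit-finite set of atom dimension $d$ has a $T$-supported injection into a standard set of dimension $d$. A product of standard sets is standard, up to an equivariant bijection.

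We equip $\Aut_T$ with the topology of pointwise convergence, $\A$ being discrete.

\begin{theorem}[Pestov~\cite{Pes}]\label{thm:pestov}
Over ordered atoms, every continuous action of $\Aut_T$ on a non-empty compact Hausdorff space has a fixed point.
\end{theorem}

Pestov proves this for $T=\emptyset$. In general $\Aut_T$ is a finite power of $\Aut_\emptyset$, and one takes fixed points of the factors one after another.

\para{Vectors and matrices}

A vector or matrix is \emph{finitary} if it has finitely many non-zero entries. Let $\R^{(D)}$ be the space of finitary vectors indexed by $D$. We identify elements of $D$ with basis vectors. For finite $F\subseteq \A$ and a subspace $Y\subseteq\R^{(D)}$ we put
\[
D_F=\{c\in D \mid \supp(c)\subseteq F\},\qquad\qquad Y|_F = Y\cap\R^{D_F}.
\]
The least $T$-supported subspace containing a set $V$ is denoted by $\gen V T$.

We write $\Sym(Y)$ for the span of the matrices $uu\tp$ with $u\in Y$. It consists of the finitary symmetric matrices $X$ whose column space $\ran X$ is included in $Y$. We identify a symmetric bilinear form $\varphi$ on $Y$ with the linear functional on $\Sym(Y)$ given by $\varphi(uu\tp)=\varphi(u,u)$. A symmetric matrix, finitary or not, is \emph{positive semidefinite} (psd, written $X\succeq0$) if all its finite principal submatrices are.

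\section{Orbit-finite semidefinite programming}\label{sec:sdp}

\begin{definition}\label{def:sdp}
An \emph{orbit-finite semidefinite program} consists of orbit-finite sets $B$ and $C$, and finitely supported functions
\[
\vr A : B\times B\times C\to\Q,\qquad \vr t: B\times B\to\Q,\qquad \vr s : C\to\Q,
\]
with $\vr A$ and $\vr t$ symmetric in their first two arguments. A \emph{solution} is a finitely supported vector $\vr x:C\to\R$ such that each of the sums
\[
(\vr A\cdot\vr x)(b,b')=\sum_{c\in C}\vr A(b,b',c)\,\vr x(c),\qquad\qquad \vr s\cdot\vr x=\sum_{c\in C}\vr s(c)\,\vr x(c)
\]
has finitely many non-zero terms, and $\vr A\cdot\vr x-\vr t\succeq0$. The \emph{supremum} of the program is that of $\vr s\cdot\vr x$ over all solutions, and is $-\infty$ if there are none. In the \emph{finitary variant} only finitary solutions are allowed.
\end{definition}

Block-diagonal matrices express orbit-finite conjunctions of constraints, including linear equations and inequalities. Diagonal matrices over equality atoms give the programs of~\cite{GHL23}. Finite sets $B$ and $C$ give \emph{ordinary} semidefinite programs.

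\section{Results}\label{sec:results}

\para{Representation of input}

A program is given by a common support $T$ of its components, the $T$-orbits of $B$ and $C$, and the values of $\vr A,\vr t,\vr s$ on all $T$-orbits of their domains, in binary. An orbit is given by a representative tuple of atoms and, for equality atoms, its group of symmetries, as in~\cite{GHL23}. We write $d$ for the larger of the atom dimensions of $B$ and $C$, and $n\geq\max(2,d)$ for the length of the input. A quantity is \emph{small} if it is at most $n^{p(d)}$ for a polynomial $p$ independent of the input. A small quantity is at most exponential, and is polynomial for fixed $d$.

\para{Solvability and optimisation}

\begin{theorem}\label{thm:main}
Given an orbit-finite semidefinite program over equality or ordered atoms, one can construct an ordinary semidefinite program with rational coefficients that is solvable if and only if the given one is, and has the same supremum. The construction takes time $n^{p(d)}$ for a fixed polynomial $p$. The same holds for the finitary variant.
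\end{theorem}

\noindent (The proof occupies Sections~\ref{sec:marg}--\ref{sec:finite}.) The two programs may differ in whether the supremum is attained. Quantifier elimination over the reals~\cite{Tar}, and the \textsc{PSpace} bound for their existential theory~\cite{Can}, now yield:

\begin{corollary}
Over equality or ordered atoms, and in both variants, solvability of orbit-finite semidefinite programs is in \textsc{ExpSpace}. For fixed atom dimension it is polynomial-time equivalent to solvability of ordinary semidefinite programs. The supremum is computable, and is a real algebraic number or $\pm\infty$.
\end{corollary}

\para{Families of finite problems}

Let $G$ be a set of polynomials, read as constraints $g\geq0$. A \emph{sum-of-squares refutation of degree $k$} is an identity $-1=\sum_i g_ip_i^2$ with finitely many terms, where $g_i\in G\cup\{1\}$, the $p_i$ are real polynomials, and $\deg(g_ip_i^2)\leq k$.

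\begin{theorem}\label{thm:sos}
Over equality or ordered atoms, given $k$ and an orbit-finite set of rational polynomials in an orbit-finite set of variables, one can decide whether it has a sum-of-squares refutation of degree $k$.
\end{theorem}

An \emph{inner-product constraint} on unknown vectors $(v_c)_{c\in D}$ is a strict or non-strict linear inequality, with rational coefficients, in finitely many inner products $\langle v_c,v_{c'}\rangle$.

\begin{theorem}\label{thm:vectors}
Over equality or ordered atoms, given an orbit-finite set of inner-product constraints, one can decide whether each of its finite subsets is satisfiable in some Euclidean space.
\end{theorem}

\noindent (The proofs are in Section~\ref{sec:appl}.) Both theorems can be read without atoms. Take finitely many constraint patterns, such as
\[
\|v_i-v_k\|^2 \;>\; \|v_i-v_j\|^2+2\,\|v_j-v_k\|^2\qquad (i<j<k),
\]
and let $\mathcal P_m$ consist of their instances with indices in $\{1,\dots,m\}$. Any finite set of instances with rational indices can be moved into some $\mathcal P_m$ by an automorphism. Hence Theorem~\ref{thm:vectors} decides whether $\mathcal P_m$ is satisfiable \emph{for all} $m$. For patterns of polynomial inequalities, Theorem~\ref{thm:sos} decides whether $\mathcal P_m$ is refutable in degree $k$ \emph{for some} $m$.

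\para{Beyond the semidefinite cone}

A matrix is \emph{completely positive} if each of its finite principal submatrices is a finite sum of matrices $ff\tp$ with $f$ entrywise nonnegative.

\begin{theorem}\label{thm:cp}
If Definition~\ref{def:sdp} requires $\vr A\cdot\vr x-\vr t$ to be completely positive, then existence of a finitary solution is undecidable, already over equality atoms.
\end{theorem}

\noindent (The proof is in Section~\ref{sec:cp}.)

\para{Proviso}

In Sections~\ref{sec:marg}--\ref{sec:finite} atoms are ordered, $D$ is a standard set of dimension $d$, and $U=\R^{(D)}$. Lemma~\ref{lem:standard} reduces all cases of Theorem~\ref{thm:main} to this setting.

\section{Marginals}\label{sec:marg}

In this section we describe supported subspaces and forms by finite-dimensional data. Here $T$ is any finite set of atoms, and $S$ ranges over finite subsets of $\A\setminus T$. The \emph{type} of $S$ is its $T$-orbit. We write $S[\alpha\mapsto\beta]$ for $(S\setminus\{\alpha\})\cup\{\beta\}$.

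Let $\Omega_T$ be the finite set of $T$-orbits $[c,S]$ of pairs $(c,S)$ with $c\in D$ and $S\subseteq\supp(c)\setminus T$. The \emph{marginal} at $S$ is the linear map $\partial_S:U\to\R^{\Omega_T}$ given by
\[
\partial_S\, c=\begin{cases}[c,S] & \text{if } S\subseteq\supp(c),\\ 0&\text{otherwise.}\end{cases}
\]

\begin{example}
Let $D=\binom\A2$ and $T=\emptyset$, so that $u\in U$ is a finite weighted graph. Then $\partial_\emptyset u$ is its total weight, and $\partial_{\{\alpha,\beta\}}u$ is the weight of one edge. The marginal $\partial_{\{\alpha\}}u$ records two numbers: the weights of all edges going up from $\alpha$, and of all edges going down from $\alpha$.
\end{example}

We have $\partial_{\pi S}(\pi u)=\partial_Su$ for $\pi\in\Aut_T$. A vector $u$ has finitely many non-zero marginals. They determine it, because $u(c)$ is a coordinate of $\partial_{\supp(c)\setminus T}\,u$. The set $\Omega_T$ splits into \emph{blocks} according to the type of $S$, and $\partial_S$ takes values in one block.

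For a subspace $Y$, let $\partial Y$ be the span of all marginals of its vectors. If $Y$ is $T$-supported, the part of $\partial Y$ in the block of $S$ is $\partial_SY$.

\subsection{Subspaces}

Given $u\in U$ and $S$, choose a \emph{twin} $\alpha'\neq\alpha$ for each $\alpha\in S$. We require that the closed intervals with ends $\alpha,\alpha'$ are pairwise disjoint, and contain no atom of $T\cup\supp(u)$ other than $\alpha$. For $L\subseteq S$, let $\pi_L\in\Aut_T$ move each $\alpha\in L$ to $\alpha'$ and fix the other atoms of $S\cup\supp(u)$. Put
\[
\Delta_Su=\sum_{L\subseteq S}(-1)^{|L|}\,\pi_Lu .
\]

\begin{claim}\label{cl:twins}
\textup{(i)} If $|S|>d$ then $\Delta_Su=0$.
\textup{(ii)} If $S'$ contains neither $\alpha$ nor $\alpha'$, for some $\alpha\in S$, then $\partial_{S'}\Delta_Su=0$.
\textup{(iii)} $\partial_{\pi_LS}\,\Delta_Su=(-1)^{|L|}\partial_Su$.
\end{claim}
\begin{proof}
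Let $u(c)\neq0$. In (i), some $\alpha\in S$ is not an atom of $c$, so the terms $\pi_Lc$ and $\pi_{L\cup\{\alpha\}}c$ cancel. In (ii), these two elements have the same marginal at $S'$, so again the terms cancel. In (iii), no summand other than $\pi_Lu$ can have all of $\pi_LS$ among its atoms.
\end{proof}

\begin{lemma}\label{lem:member}
Let $Y\subseteq U$ be a $T$-supported subspace. A vector $v\in U$ belongs to $Y$ if and only if all its marginals belong to $\partial Y$. In particular, a chain of $T$-supported subspaces has at most $|\Omega_T|$ strict inclusions.
\end{lemma}
\begin{proof}
Suppose that all marginals of $v$ are in $\partial Y$, and that they vanish at sets of size less than $j$. We show that by subtracting vectors of $Y$ we can make them vanish at sets of size $j$ too. Doing so for $j=0,\dots,d$ turns $v$ into $0$, which proves the lemma.

Let $E$ be the union of the $j$-element sets at which $v$ has a non-zero marginal. Let $S$ be the greatest of these sets, in the lexicographic order on increasing tuples. For $\alpha\in S$, let $J$ be the gap of $T\cup S\setminus\{\alpha\}$ containing $\alpha$. The sum $\sum_{\beta\in J}\partial_{S[\alpha\mapsto\beta]}\,c$ vanishes unless $S\setminus\{\alpha\}\subseteq\supp(c)$, and then it depends only on $[c,S\setminus\{\alpha\}]$. Hence $\sum_{\beta\in J}\partial_{S[\alpha\mapsto\beta]}\,v$ is a linear function of $\partial_{S\setminus\{\alpha\}}v$, and so is zero. Consequently $\partial_{S[\alpha\mapsto\alpha']}v\neq0$ for some $\alpha'\in J\setminus\{\alpha\}$. We have $\alpha'\in E$, and $\alpha'<\alpha$ by the choice of $S$.

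Take $y\in Y$ with $\partial_Sy=\partial_Sv$. After applying an element of $\Aut_{T\cup S}$, we may assume that $y$ has no atom in any interval $[\alpha',\alpha)$. The atoms $\alpha'$ can then serve as twins. By Claim~\ref{cl:twins}, the vector $\Delta_Sy\in Y$ has marginal $\partial_Sv$ at $S$. Its other non-zero marginals at sets of size at most $j$ are at the sets $\pi_LS$, which are $j$-element subsets of $E$ smaller than $S$. So subtracting $\Delta_Sy$ decreases $S$ without enlarging $E$, and finitely many such steps suffice.
\end{proof}

Call a finite set $F\supseteq T$ \emph{rich over $T$} if it has at least $(d+1)2^d$ atoms in each gap of $T$. When we deal with matrices, richness refers to the dimension $2d$ of $D\times D$.

\begin{lemma}\label{lem:rich}
If $F$ is rich over $T$, then $Y=\gen{Y|_F}T$ for every $T$-supported subspace $Y\subseteq U$.
\end{lemma}

\noindent (The proof is in Appendix~\ref{app:rich}.) Since $\partial\gen VT=\partial V$, Lemma~\ref{lem:member} also gives a formula that we use for computing. For a subspace $V\subseteq\R^{D_F}$ and any finite $F'$,
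\begin{equation}\label{eq:transfer}
\gen VT|_{F'}=\Bigl\{\,v\in\R^{D_{F'}}\ \Bigm|\ \partial_{S'}v\in\sum_{S\subseteq F\setminus T}\partial_SV\ \text{ for all } S'\subseteq F'\setminus T\,\Bigr\}.
\end{equation}

\subsection{Positive semidefinite forms}

\begin{lemma}\label{lem:forms}
Let $\varphi$ be an $\Aut_T$-invariant psd form on a $T$-supported subspace $Y\subseteq U$. There is a psd matrix $M$, indexed by $\Omega_T$, such that
\begin{equation}\label{eq:form}
\varphi(u,v)=\sum_S(\partial_Su)\tp M\,(\partial_Sv)\qquad\text{for all } u,v\in Y.
\end{equation}
\end{lemma}
\begin{proof}
In Steps 1 and 2 we assume $Y=U$.

\emph{Step 1 (the matrix).} For $c,e\in D$, let $S$ be the set of their common atoms outside $T$. We claim that $\varphi(c,e)$ depends only on $[c,S]$ and $[e,S]$. These data determine the $T$-orbit of $(c,e)$, up to the way in which the remaining atoms of $c$ and $e$ interleave in the gaps of $T\cup S$. So it suffices to consider the exchange of two such atoms, $\alpha$ of $c$ and $\beta$ of $e$, that are adjacent.

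Let $J$ be an open interval containing $\alpha$, $\beta$ and no other atom of $T$, $c$ or $e$. For $\gamma\in J$, let $c_\gamma$ be $c$ with $\alpha$ replaced by $\gamma$. By invariance and symmetry, $\varphi(c_\gamma,c_{\gamma'})$ has one value $p$ for $\gamma\neq\gamma'$, and one value $q$ for $\gamma=\gamma'$. Let $w$ be the average of $m$ distinct elements $c_\gamma$ with $\gamma<\beta$, minus the average of $m$ distinct ones with $\gamma>\beta$. Then $\varphi(w,w)=2(q-p)/m$. On the other hand, $\varphi(w,e)$ is the change caused by the exchange, and does not depend on $m$. By the Cauchy--Schwarz inequality it is zero, which proves the claim.

Any two elements of one block can be written as $[c,S]$ and $[e,S]$, where $S$ is exactly the set of common atoms of $c$ and $e$ outside $T$. By induction on $|S|$ we put
\[
M([c,S],[e,S])=\varphi(c,e)-\sum_{S'\subsetneq S}M([c,S'],[e,S']).
\]
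By the claim this is well defined. Entries between different blocks are set to $0$. The matrix $M$ is symmetric and satisfies~\eqref{eq:form}.

\emph{Step 2 (positivity).} Fix $S$ and a vector $z$ in its block. For each $\omega$ in the block choose $m$ elements $c$ with $[c,S]=\omega$, so that no atom outside $T\cup S$ is used in two of the choices. (An element without such atoms is chosen $m$ times.) Let $u$ be the sum of all chosen elements, with coefficients $z(\omega)/m$. Thus $\partial_Su=z$.

By Claim~\ref{cl:twins}, the vector $\Delta_Su$ has marginals $\pm z$ at the $2^{|S|}$ sets $\pi_LS$. Every other non-zero marginal is at a set containing an atom private to one chosen element. There are $O(m)$ such marginals, each of norm $O(1/m)$. Hence
\[
0\ \leq\ \varphi(\Delta_Su,\Delta_Su)\ =\ 2^{|S|}\,z\tp Mz+O(1/m),
\]
and $M$ is psd.

\emph{Step 3 (subspaces).} By Lemma~\ref{lem:rich}, $Y=\gen{y_1,\dots,y_r}T$ for some vectors $y_i$. So $Y$ is the image of a $T$-supported linear map $f:\R^{(D')}\to U$ with $D'$ standard. Indeed, take a copy of $\binom{\A}{|\supp(y_i)|}$ for each $i$, send $\pi(\supp(y_i))$ to $\pi y_i$ for $\pi\in\Aut_T$, and send the other elements to $0$. By Steps 1 and 2 for $D'$,
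\[
\varphi(fw,fw)=\sum_k\sum_S(h_k\tp\partial_Sw)^2
\]
for finitely many vectors $h_k$, each lying in one block. Every functional $h_k\tp\partial_S$ therefore vanishes on $\ker f$, and descends to $Y$. Fix $k$, and write $\psi_S$ for the resulting functionals on $Y$, where $S$ ranges over the type that corresponds to the block of $h_k$. They satisfy $\psi_{\pi S}(\pi u)=\psi_S(u)$, and only finitely many are non-zero on a given $u$.

We show that $\partial_Su=0$ implies $\psi_S(u)=0$. Add to $D$ a new copy of $\binom\A{|S|}$, with elements $e_{S'}$, and consider the $T$-supported subspace
\[
G=\Bigl\{\,u+\sum_{S'}\psi_{S'}(u)\,e_{S'}\ \Bigm|\ u\in Y\Bigr\}.
\]
If $\partial_Su=0\neq\psi_S(u)$, then $[e_S,S]\in\partial G$. By Claim~\ref{cl:twins}, all marginals of $\Delta_Se_S$ are multiples of $[e_S,S]$, so $\Delta_Se_S\in G$ by Lemma~\ref{lem:member}. This is impossible, as the vector is non-zero while its component in $U$ is zero.

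Thus $\psi_S=g_k\tp\partial_S$ on $Y$, for a vector $g_k\in\R^{\Omega_T}$ in the block of $S$. By invariance, the same $g_k$ serves all sets of this type. The matrix $M=\sum_kg_kg_k\tp$ is as required.
\end{proof}

The lemma suggests what averaging should mean over ordered atoms. The \emph{average} of $X\in\Sym(U)$ is the finite matrix
\[
\Gamma_T(X)=\sum_S\partial_S\,X\,\partial_S\tp .
\]
The map $\Gamma_T$ is linear and $\Aut_T$-invariant. It sends $\Sym(Y)$ into $\Sym(\partial Y)$, and non-zero psd matrices to non-zero psd matrices. Equation~\eqref{eq:form} says that
\begin{equation}\label{eq:trace}
\varphi(X)=\operatorname{tr}\bigl(M\,\Gamma_T(X)\bigr)\qquad\text{for all } X\in\Sym(Y).
\end{equation}

\section{Invariant orders of magnitude}\label{sec:orders}

For a linear space $Z$ of finitary (or finite) symmetric matrices, put
\[
\face(Z)=\{\,u\mid X\succeq uu\tp\text{ for some }X\in Z\,\}.
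\]
This is the union of the ranges of all psd matrices in $Z$. It is a subspace, since $\ran(X+X')=\ran X+\ran X'$ for psd matrices. In this section we fix a $T$-supported subspace $Z\subseteq\Sym(U)$, and analyse why a vector may fail to be in its face.

\begin{lemma}\label{lem:order}
There is an $\Aut_T$-invariant total preorder $\leq$ on $\Sym(U)$, compatible with addition and with multiplication by nonnegative reals, such that $X\geq0$ whenever $X$ is psd or belongs to $Z$, and such that $uu\tp\leq0$ if and only if $u\in\face(Z)$.
\end{lemma}
\begin{proof}
Let $K$ be the sum of $Z$ and the cone of psd matrices in $\Sym(U)$, and let $L=K\cap-K$. Note that $uu\tp\in L$ if and only if $u\in\face(Z)$. Consider the convex cones $K'\supseteq K$ with
\[
K'\cap-K'=L,\qquad\qquad K'\cup-K'=\Sym(U).
\]
Such a cone exists. Indeed, by Zorn's lemma there is a maximal cone $K'\supseteq K$ satisfying the first equality. If it contained neither $X$ nor $-X$, then $K'+\R_{\geq0}X$ would satisfy that equality too.

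These cones form a closed subset of the compact space $\{0,1\}^{\Sym(U)}$. The group $\Aut_T$ acts on this subset, and the action is continuous because every matrix in $\Sym(U)$ is finitely supported. By Theorem~\ref{thm:pestov}, one of the cones is invariant. Let $X\leq X'$ mean that $X'-X$ belongs to it.
\end{proof}

Fix such a preorder. For $u,v\in U$, write $u\sqsubseteq v$ if $uu\tp\leq\lambda\,vv\tp$ for some real $\lambda>0$. This is an invariant total preorder on $U$. Since $(u+v)(u+v)\tp\preceq2uu\tp+2vv\tp$, a sum of two vectors is $\sqsubseteq$ the greater of them.

A \emph{segment} of a subspace $Y$ is a non-empty subset of $Y$ that is downward closed in $Y$ with respect to $\sqsubseteq$. The segments of $Y$ are subspaces, and they form a chain. We write $\down P$ for the downward closure of $P$ in $U$. In particular,
\begin{equation}\label{eq:zero}
\down\{0\}=\face(Z).
\end{equation}

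\begin{definition}
Let $T'\supseteq T$ be finite. A \emph{directed gap} $I$ of $T'$ is a gap equipped with its usual order or with the reversed one. Comparisons between elements of $I$, and the words \emph{before} and \emph{after}, refer to the chosen order. A \emph{filtration} along $I$ is a family of subspaces $(W_\alpha)_{\alpha\in I}$ of $U$ such that
\[
\pi W_\alpha=W_{\pi\alpha}\ \text{ for all }\pi\in\Aut_{T'},\qquad\qquad W_\alpha=\bigcup_{\beta<\alpha}W_\beta .
\]
We put $W_\alpha^+=\bigcap_{\beta>\alpha}W_\beta$.
\end{definition}

A filtration is increasing, and is determined by any one of its members. The next lemma identifies the two kinds of obstruction mentioned in the introduction.

\begin{lemma}[Dichotomy]\label{lem:dich}
Let $T'\supseteq T$, and let $P\subseteq Y$ be $T'$-supported subspaces with $Y\not\subseteq\down P$. At least one of the following holds.
\begin{enumerate}
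\item[(a)] Some non-zero $\Aut_{T'}$-invariant psd form on $Y$ vanishes on $P$ and on $Z\cap\Sym(Y)$.
\item[(b)] Along some directed gap of $T'$ there is a filtration $(H_\alpha)$ by segments of $Y$, with $P\subseteq H_\alpha\neq Y$ and $\bigcup_\alpha H_\alpha=Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Case 1: $Y$ has a $\sqsubseteq$-greatest element $u_0$.} Then $u_0\notin\down P$, and so $E=u_0u_0\tp>0$. Every $X\in\Sym(Y)$ lies between two real multiples of $E$. Hence there is a unique real $\varphi(X)$ such that
\begin{equation}\label{eq:st}
-\varepsilon E\ \leq\ X-\varphi(X)E\ \leq\ \varepsilon E\qquad\text{for all real }\varepsilon>0 .
\end{equation}
The map $\varphi$ is linear and monotone, and $\varphi(E)=1$. It is therefore a non-zero psd form that vanishes on $Z\cap\Sym(Y)$. It vanishes on $P$, since $\varphi(p,p)>0$ would imply $u_0\sqsubseteq p$.

It remains to check invariance. Applying $\pi\in\Aut_{T'}$ and then $\varphi$ to~\eqref{eq:st} gives $\varphi(\pi X)=\varphi(X)\varphi(\pi E)$. Thus $\pi\mapsto\varphi(\pi E)$ is a homomorphism into the positive reals. It is trivial on the subgroup $\Aut_{T'\cup\supp(u_0)}$, which has finitely many double cosets in $\Aut_{T'}$. Its image is therefore finite, and hence trivial. This proves~(a).

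\emph{Case 2: $Y$ has no greatest element.} By Lemma~\ref{lem:rich}, $Y$ is spanned by finitely many $T'$-orbits of vectors. Their downward closures in $Y$ form a chain of subspaces, so one of them equals $Y$. For a vector $u_0$ in that orbit, $\{u\in Y\mid u\sqsubseteq u_0\}$ is a finitely supported proper segment whose $\Aut_{T'}$-translates cover $Y$.

Among all segments with these properties choose one, $H$, with a support $T'\cup S$ such that $|S|$ is least. Then $S$ is non-empty and disjoint from $T'$. For $S'=\pi S$ with $\pi\in\Aut_{T'}$, put $H(S')=\pi H$. This does not depend on the choice of $\pi$.

Let $\alpha\in S$, and let $J$ be the gap of $T'\cup S\setminus\{\alpha\}$ containing $\alpha$. The segments $H(S[\alpha\mapsto\beta])$, for $\beta\in J$, are pairwise comparable, and all increasing pairs in $J$ lie in one $(T'\cup S\setminus\{\alpha\})$-orbit. So we can direct $J$ so that these segments increase with $\beta$. Their union is a segment that includes $H$ and is supported by $T'\cup S\setminus\{\alpha\}$. By minimality of $|S|$,
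\begin{equation}\label{eq:cofinal}
\bigcup_{\beta\in J'}H(S[\alpha\mapsto\beta])=Y\qquad\text{for every non-empty final subinterval $J'$ of $J$.}
\end{equation}

We claim that $|S|=1$. Otherwise take disjoint translates $S_1,S_2$ of $S$, and atoms $\alpha_1\in S_1$ and $\alpha_2\in S_2$ that occupy different positions in these sets. Let $J_1,J_2$ be the corresponding directed gaps. They do not end at the same point from the same side. Indeed, a common end would lie in $T'\cup\{\pm\infty\}$. Each $\alpha_i$ would then be the element of $S_i$ nearest to it on that side, and the two positions would be equal.

Hence there are disjoint non-empty final subintervals $J_1'\subseteq J_1$ and $J_2'\subseteq J_2$ that avoid $T'\cup S_1\cup S_2$. All pairs $(S_1[\alpha_1\mapsto\beta_1],\,S_2[\alpha_2\mapsto\beta_2])$ with $\beta_i\in J_i'$ lie in one $T'$-orbit. So the same inclusion holds for all of them, say
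\[
H(S_1[\alpha_1\mapsto\beta_1])\ \subseteq\ H(S_2[\alpha_2\mapsto\beta_2]).
\]
By~\eqref{eq:cofinal}, the union of the left-hand sides over $\beta_1$ is $Y$. But the right-hand side is a proper segment. This proves the claim.

Now $J$ is a directed gap of $T'$, and $H_\alpha=\bigcup_{\beta<\alpha}H(\{\beta\})$ is a filtration by proper segments, with union $Y$. The segment $Y\cap\down P$ is proper and $T'$-supported. It cannot include any $H_\alpha$, as it would then include all of them. So it is included in each $H_\alpha$, which proves~(b).
\end{proof}

\section{Computing the face}\label{sec:face}

\subsection{Preliminaries}

We first move all positivity constraints into one finitary matrix.

\begin{lemma}\label{lem:standard}
From a program as in Theorem~\ref{thm:main}, in either variant, one can compute in small time:
\begin{itemize}
\item a standard set $D$, of at most twice the input dimension, with three elements $*,\oplus,\ominus$ that have no atoms;
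\item finitely many rational matrices generating a $T$-supported subspace $Z\subseteq\Sym(U)$,
\end{itemize}
such that the values of the objective on the solutions of the program are exactly the numbers
\begin{equation}\label{eq:standard}
X(\oplus,\oplus)-X(\ominus,\ominus),\qquad\text{where}\quad X\in Z,\quad X\succeq0,\quad X(*,*)=1 .
\end{equation}
\end{lemma}

\noindent (The proof is in Appendix~\ref{app:standard}.) From now on $d$ is the dimension of $D$, which does not change the meaning of ``small''. The rest of this section applies to any $T$-supported subspace $Z\subseteq\Sym(U)$.

\subsection{Idea of the procedure}

We shrink a candidate $Y$ for the face until neither obstruction of Lemma~\ref{lem:dich} is left. Obstruction (a) is detected by the finite-dimensional test
\[
\avg_{T'}(Y)=\bigl\{\,u\in Y\ \bigm|\ \partial_Su\in\face\bigl(\Gamma_{T'}(Z\cap\Sym(Y))\bigr)\text{ for all }S\,\bigr\},
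\]
where marginals are taken with respect to $T'$. If $Y$ is a $T'$-supported subspace, so is $\avg_{T'}(Y)$.

\begin{claim}\label{cl:avg}
Let $Y$ be a $T'$-supported subspace.
\textup{(i)} If $X\in Z$ is psd and $\ran X\subseteq Y$, then $\ran X\subseteq\avg_{T'}(Y)$.
\textup{(ii)} An $\Aut_{T'}$-invariant psd form on $Y$ that vanishes on $Z\cap\Sym(Y)$ also vanishes on $\avg_{T'}(Y)$.
\end{claim}
\begin{proof}
(i) For $u\in\ran X$ we have $\lambda X\succeq uu\tp$ for some $\lambda>0$. Hence $\Gamma_{T'}(\lambda X)\succeq(\partial_Su)(\partial_Su)\tp$ for every $S$.

(ii) Take $M$ from Lemma~\ref{lem:forms}. By~\eqref{eq:trace}, $\operatorname{tr}(MN)=0$ for all $N\in\Gamma_{T'}(Z\cap\Sym(Y))$. When $N$ is psd, this implies $MN=0$. So $M$ annihilates every marginal of every vector of $\avg_{T'}(Y)$.
\end{proof}

To detect obstruction (b), we approximate the unknown filtration $H$ from below by a filtration $W$. We enlarge $W_\alpha$ by the part of $W^+_\alpha$ in which a recursive call finds no obstruction. This requires one more operation.

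\begin{claim}\label{cl:least}
Let $I$ be a directed gap of $T'$, let $\alpha\in I$, and let $V$ be a $(T'\cup\{\alpha\})$-supported subspace. Let $F$ be rich over $T'\cup\{\alpha\}$, and let $\alpha^-$ be the last atom of $F\cap I$ before $\alpha$. Then
\[
W_\beta=\operatorname{span}\{\,\pi v\mid v\in V|_F,\ \pi\in\Aut_{T'},\ \pi\alpha^-<\beta\,\}
\]
is the least filtration along $I$ with $V\subseteq W_\alpha$.
\end{claim}
\begin{proof}
The formula defines a filtration, and $V\subseteq W_\alpha$ by Lemma~\ref{lem:rich}. Let $W'$ be another filtration with $V\subseteq W'_\alpha$, and let $v\in V|_F$. Then $v\in W'_\beta$ for some $\beta$ strictly between $\alpha^-$ and $\alpha$. Applying $\Aut_F$, we get this for all such $\beta$, and hence for all $\beta>\alpha^-$. Therefore $\pi v\in W'_\beta$ whenever $\pi\alpha^-<\beta$.
\end{proof}

\subsection{The procedure}

Let $\ell$ be a small number that exceeds $|\Omega_{T'}|$ whenever $|T'|\leq|T|+d+1$. It exists because $|\Omega_{T'}|$ is at most $(4|T'|+2)^d$ times the number of orbits of $D$. In Algorithm~\ref{alg:face}, the arguments $P\subseteq R$ and $P\subseteq Y$ are $T'$-supported subspaces. For now we read the algorithm as a definition. Its implementation is the subject of Section~\ref{sec:circuits}.

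\begin{algorithm}[ht]
\caption{(The initial call is $\Face(T,\{0\},U)$.)}\label{alg:face}
\begin{algorithmic}[1]
\Function{Face}{$T',P,R$}
  \If{$|T'\setminus T|>d$} \Return $P$ \EndIf
  \State $Y\gets R$
  \For{$\ell$ rounds}
    \State $Y\gets\bigl(P+\avg_{T'}(Y)\bigr)\cap\bigcap_I\Sweep(T',I,P,Y)$ \Comment{all directed gaps $I$ of $T'$}
  \EndFor
  \State \Return $Y$
\EndFunction
\Statex
\Function{Sweep}{$T',I,P,Y$}
  \State fix $\alpha\in I$, depending only on $I$
  \State $W_\beta\gets P+\{u\in Y\mid\text{all atoms of $u$ in $I$ are before }\beta\}$, for all $\beta\in I$ \label{l:init}
  \For{$\ell$ rounds}
    \State $V\gets\Face(T'\cup\{\alpha\},\,W_\alpha,\,W_\alpha^+)$
    \State $W\gets$ the least filtration along $I$ with $V\subseteq W_\alpha$
  \EndFor
  \State \Return $\bigcap_{\beta\in I}W_\beta$
\EndFunction
\end{algorithmic}
\end{algorithm}

By induction on the calls, $\Face$ returns a $T'$-supported subspace between $P$ and $R$, and $\Sweep$ returns one between $P$ and $Y$. Here we use that the constant family $Y$ is a filtration, so $W$ stays inside $Y$. In the first loop $Y$ can only decrease, and in the second one $W$ can only increase. If a round changes nothing, then neither do the later ones. So, by Lemma~\ref{lem:member} and the choice of $\ell$,
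\begin{equation}\label{eq:stable}
\text{the last round of every loop changes nothing.}
\end{equation}

\para{Correctness}

The next three lemmas concern the calls $\Face(T',P,R)$ that arise from the initial one.

\begin{lemma}\label{lem:depth}
If $|T'\setminus T|>d$ then $R=P$.
\end{lemma}
\begin{proof}
Let $S=T'\setminus T=\{\alpha_1,\dots,\alpha_k\}$, listed in the order in which the atoms were added. Let $W^i$ be the filtration from which the $i$th nested call was made. The arguments of that call are $P_i=W^i_{\alpha_i}$ and $R_i=(W^i)^+_{\alpha_i}$, and
\[
P_1\subseteq\dots\subseteq P_k=P\ \subseteq\ R=R_k\subseteq\dots\subseteq R_1 .
\]
Let $u\in R$. Choose each twin $\alpha_i'$ slightly before $\alpha_i$, in the direction of the $i$th sweep. Let $L\subseteq S$ be non-empty, and let $i$ be least with $\alpha_i\in L$. Then $\pi_L$ fixes $T\cup\{\alpha_1,\dots,\alpha_{i-1}\}$, so
\[
\pi_Lu\ \in\ \pi_LR_i\ =\ (W^i)^+_{\alpha_i'}\ \subseteq\ W^i_{\alpha_i}\ \subseteq\ P .
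\]
By Claim~\ref{cl:twins}(i), $\Delta_Su=0$. Hence the remaining summand $u$ is in $P$ too.
\end{proof}

\begin{lemma}\label{lem:complete}
If $X\in Z$ is psd and $\ran X\subseteq R$, then $\ran X\subseteq\Face(T',P,R)$.
\end{lemma}
\begin{proof}
We use induction, starting from the deepest calls, where Lemma~\ref{lem:depth} applies. For any other call we show that each round preserves the inclusion $\ran X\subseteq Y$. In view of Claim~\ref{cl:avg}(i), only the sweeps need attention.

Let $W$ be the final filtration of a sweep along $I$, and put
\[
J=\{\beta\in I\mid\ran X\subseteq W_\beta\}.
\]
We need $J=I$. The set $J$ is upward closed and finitely supported. It is non-empty by line~\ref{l:init}. It has no least element, since $\ran X$ has finite dimension and $W_\beta=\bigcup_{\gamma<\beta}W_\gamma$. So if $J\neq I$, then $J=\{\beta\in I\mid\beta>\gamma\}$ for some $\gamma\in I$.

Replacing $X$ by an $\Aut_{T'}$-translate, which is again a psd matrix in $Z$, we may assume that $\gamma$ is the atom $\alpha$ fixed by the sweep. Then $\ran X\subseteq W^+_\alpha$. By the induction hypothesis and~\eqref{eq:stable},
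\[
\ran X\ \subseteq\ \Face(T'\cup\{\alpha\},W_\alpha,W_\alpha^+)\ \subseteq\ W_\alpha .
\]
Thus $\alpha\in J$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:sound}
$\Face(T',P,R)\subseteq\down P$.
\end{lemma}
\begin{proof}
We use the same induction. The deepest calls return $P$. Suppose that another call returns $Y\not\subseteq\down P$, and apply Lemma~\ref{lem:dich}.

In case (a), the form vanishes on $P$ and, by Claim~\ref{cl:avg}(ii), on $\avg_{T'}(Y)$. Being psd, it vanishes on their sum. Thus $P+\avg_{T'}(Y)\neq Y$, contrary to~\eqref{eq:stable}.

In case (b), let $H$ be the filtration and $I$ its directed gap. Consider the call $\Sweep(T',I,P,Y)$ made in the last round. We claim that $W_\beta\subseteq H_\beta$ holds for all $\beta$ throughout this call.

For line~\ref{l:init}, recall that $P\subseteq H_\beta$. Let $u\in Y$, and suppose that all its atoms in $I$ are before $\beta$. We have $u\in H_\gamma$ for some $\gamma\geq\beta$. Some automorphism fixing $T'\cup\supp(u)$ maps $\gamma$ to $\beta$, so $u\in H_\beta$. In each later step, the induction hypothesis gives
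\[
V\ \subseteq\ Y\cap\down W_\alpha\ \subseteq\ H_\alpha ,
\]
because $H_\alpha$ is a segment of $Y$. The new filtration is the least one including $V$ at $\alpha$, so it is included in $H$.

The sweep therefore returns a subspace of $H_\alpha\neq Y$, again contrary to~\eqref{eq:stable}.
\end{proof}

Applying Lemmas~\ref{lem:complete} and~\ref{lem:sound} to the initial call, and using~\eqref{eq:zero}, we obtain:

\begin{theorem}\label{thm:face}
$\Face(T,\{0\},U)=\face(Z)$.
\end{theorem}

\section{Reduction to a finite program}\label{sec:finite}

\subsection{Averaging on the face}

Averaging may turn an unsolvable program into a solvable one. We show that this cannot happen after restriction to the face. Put
\[
Y=\face(Z),\qquad\qquad \overline Z=\Gamma_T(Z\cap\Sym(Y))\ \subseteq\ \Sym(\partial Y).
\]

\begin{lemma}\label{lem:lift}
Every psd matrix $N\in\overline Z$ with $\ran N=\partial Y$ is the average of a psd matrix in $Z$.
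\end{lemma}
\begin{proof}
We may assume $Y\neq\{0\}$. Consider the $T$-supported subspace
\[
Z_N=\{\,X\in Z\cap\Sym(Y)\mid\Gamma_T(X)\in\R N\,\}.
\]
It suffices to show that $Y\subseteq\face(Z_N)$. Indeed, $Z_N$ then contains a non-zero psd matrix, whose average is necessarily a positive multiple of $N$.

Suppose not. Apply Section~\ref{sec:orders} to $Z_N$ in place of $Z$, and use Lemma~\ref{lem:dich} with $T'=T$ and $P=\{0\}$.

In case (a), let $M$ represent the form as in Lemma~\ref{lem:forms}. Since $N$ is the average of a matrix in $Z_N$, equation~\eqref{eq:trace} gives $\operatorname{tr}(MN)=0$. Hence $M$ annihilates $\ran N=\partial Y$. So the form is zero, a contradiction.

In case (b), take $u\in Y\setminus H_\alpha$. As $Y=\face(Z)$, there is $X\in Z$ with $X\succeq uu\tp$. Its range is a finite-dimensional subspace of $Y$, and so lies in some $H_\beta$. Choose $\pi\in\Aut_T$ with $\pi\beta=\alpha$. The matrix $\pi X-X$ has average zero, so it belongs to $Z_N$. In the preorder for $Z_N$ we thus have
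\[
uu\tp\ \leq\ X\ \leq\ \pi X\ =\ \sum_iv_iv_i\tp
\]
for finitely many $v_i\in H_\alpha$. Hence $u\sqsubseteq v_i$ for some $i$. So $u\in H_\alpha$, a contradiction.
\end{proof}

Identify $*,\oplus,\ominus$ with the elements $[*,\emptyset],[\oplus,\emptyset],[\ominus,\emptyset]$ of $\Omega_T$. The map $\Gamma_T$ preserves the three corresponding diagonal entries.

\begin{corollary}\label{cor:value}
The set of values~\eqref{eq:standard} is a dense subset of the set of values
\begin{equation}\label{eq:finite}
N(\oplus,\oplus)-N(\ominus,\ominus),\qquad\text{where}\quad N\in\overline Z,\quad N\succeq0,\quad N(*,*)=1 .
\end{equation}
\end{corollary}
\begin{proof}
A matrix $X$ as in~\eqref{eq:standard} lies in $\Sym(Y)$, so $N=\Gamma_T(X)$ is as in~\eqref{eq:finite}. Conversely, choose finitely many vectors of $Y$ whose marginals span $\partial Y$, and a psd matrix $X_1\in Z$ whose range contains them. Then $N_1=\Gamma_T(X_1)\in\overline Z$ is psd, with range $\partial Y$. Let $N$ be as in~\eqref{eq:finite} and $\varepsilon>0$. By Lemma~\ref{lem:lift}, the matrix
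\[
\frac{N+\varepsilon N_1}{1+\varepsilon N_1(*,*)}
\]
is the average of a matrix as in~\eqref{eq:standard}. Now let $\varepsilon$ tend to $0$.
\end{proof}

\subsection{Subspace circuits}\label{sec:circuits}

It remains to express the condition $N\in\overline Z$ by rational matrix inequalities. A \emph{subspace circuit} is a sequence of gates, each having as its value a subspace of some $\R^m$. A gate is either a constant $\ran L$, or is obtained from the values $V,V'$ of earlier gates as
\[
V+V',\qquad V\cap V',\qquad LV,\qquad L^{-1}V,\qquad\text{or}\qquad\face(V).
\]
Here $L$ is a rational matrix and $L^{-1}V$ is the preimage. In the last case $V$ is a space of symmetric matrices, written as vectors.

\begin{lemma}\label{lem:circuit}
Given a subspace circuit, one can construct in polynomial time a finite system of rational linear matrix inequalities whose solution set projects onto the value of the last gate.
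\end{lemma}
\begin{proof}
We use two standard facts about psd matrices $Q,Q'$. First, $\ran Q'\subseteq\ran Q$ if and only if $\varepsilon Q'\preceq Q$ for some $\varepsilon>0$. Second, $v\in\ran Q$ if and only if
\begin{equation}\label{eq:range}
\begin{bmatrix}Q&v\\ v\tp&\lambda\end{bmatrix}\succeq0\qquad\text{for some real }\lambda .
\end{equation}
Introduce an unknown matrix $Q_g\succeq0$ for each gate $g$. Writing $Q,Q'$ for the unknowns of its inputs, impose the following constraints:
\[
\begin{array}{l|l@{\qquad\qquad}l|l}
\ran L & Q_g=LL\tp & LV & Q_g=LQL\tp\\[2pt]
V+V' & Q_g=Q+Q' & L^{-1}V & LQ_gL\tp\preceq Q\\[2pt]
V\cap V' & Q_g\preceq Q,\ \ Q_g\preceq Q' & \face(V) & Q_g\in\ran Q
\end{array}
\]
In the last constraint $Q_g$ is written as a vector, and membership is expressed by~\eqref{eq:range} with a fresh unknown $\lambda$.

By induction on gates, in every solution $\ran Q_g$ is included in the value of $g$. Moreover, some solution has equality at all gates, and we build it gate by gate. At an intersection or a preimage, take a sufficiently small positive multiple of the orthogonal projection onto the value. At a face gate, take a psd matrix of maximal rank in $V$. At the other gates $Q_g$ is determined, and has the right range.

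Finally, add an unknown vector $v$ and the constraint $v\in\ran Q_g$ for the last gate $g$. The projection onto $v$ is as required.
\end{proof}

\begin{lemma}\label{lem:compile}
A subspace circuit computing $Z|_F$, for a small set $F$ rich over $T$, can be extended in small time to compute $\face(Z)|_F$ and $\overline Z$.
\end{lemma}
\begin{proof}
We represent a $T'$-supported subspace $Y$ by a gate with value $Y|_F$, for a small set $F$ rich over $T'$. Note that $D_F$ is then small too. Formula~\eqref{eq:transfer} uses a small number of images, sums, preimages and intersections, because marginals at sets larger than the dimension are zero. Together with Lemma~\ref{lem:rich}, it lets us change $F$ to any other small set, and hence also enlarge $T'$. It also lets us form $\gen V{T'}$ from a computed subspace $V\subseteq\R^{D_F}$. Applying a given automorphism only renames coordinates.

We represent a filtration by its member $W_\alpha$. Any other member is a translate of it. The operations of Algorithm~\ref{alg:face} are implemented as follows.
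\begin{itemize}
\item We have $(Y\cap Y')|_F=Y|_F\cap Y'|_F$ and $Y+Y'=\gen{Y|_F+Y'|_F}{T'}$. The second summand in line~\ref{l:init} is the intersection of $Y$ with a coordinate subspace.
\item The space $(Z\cap\Sym(Y))|_F$ consists of the matrices in $Z|_F$ whose columns all lie in $Y|_F$. By Lemma~\ref{lem:rich} and invariance of $\Gamma_{T'}$, its image under $\Gamma_{T'}$ is the whole of $\Gamma_{T'}(Z\cap\Sym(Y))$. One face gate, followed by preimages and intersections, then gives $\avg_{T'}(Y)|_F$.
\item For $F\supseteq T'$, the space $W_\beta|_F$ does not change while $\beta$ ranges over one gap of $F$. Hence $W^+_\alpha|_F=W_\beta|_F$ for $\beta$ slightly after $\alpha$. Likewise, $(\bigcap_\gamma W_\gamma)|_F=W_\beta|_F$ for $\beta$ before all atoms of $F\cap I$.
\item In Claim~\ref{cl:least}, the sets $\pi F$ with $\pi\alpha^-<\alpha$ fall into at most $2|F|+1$ orbits of $\Aut_{T'\cup\{\alpha\}}$, according to the position of $\alpha$. With one $\pi_i$ for each orbit, we have $W_\alpha=\gen{\sum_i\pi_i(V|_F)}{T'\cup\{\alpha\}}$.
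\end{itemize}
The control flow of the algorithm does not depend on the subspaces, so we can unfold it into a circuit. A call of $\Face$ leads directly to at most $2\ell^2(|T'|+1)$ further calls of $\Face$, and the depth is $d+1$. So the total number of gates is small, and all the matrices $L$ that we add have small integer entries. By Theorem~\ref{thm:face}, the circuit computes $\face(Z)|_F$. The second item above then gives $\overline Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:standard}. From the generators of $Z$, formula~\eqref{eq:transfer} gives a circuit for $Z|_F$, and Lemma~\ref{lem:compile} extends it to one for $\overline Z$. Use Lemma~\ref{lem:circuit} to express the condition $N\in\overline Z$ in~\eqref{eq:finite}. The result is an ordinary semidefinite program with rational coefficients, built in small time. By Corollary~\ref{cor:value}, it has the same solvability and the same supremum as the input.
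\end{proof}

\section{Families of finite problems}\label{sec:appl}

\begin{proof}[Proof of Theorem~\ref{thm:sos}]
Let $G$ be the given set, and assume $0\notin G$. The pairs $(g,p)$, where $g\in G\cup\{1\}$ and $p$ is a monomial with $\deg(gp^2)\leq k$, form an orbit-finite set. A refutation of degree $k$ exists if and only if some finitary psd matrix $X$, indexed by these pairs, satisfies
\[
\sum_{g}\sum_{p,q}X\bigl((g,p),(g,q)\bigr)\cdot g\,p\,q\ =\ -1 .
\]
Comparing coefficients gives an orbit-finite system of linear equations, so the finitary variant of Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vectors}]
An orbit-finite set over equality atoms is also one over ordered atoms, so we consider only the latter. Add to the index set an element $*$, and an element $c_e$ for each constraint $e$, and embed the result in a standard set $D$. Write $e$ as $\varphi(A_e)\geq t_e$ or $\varphi(A_e)>t_e$, where $\varphi$ is the Gram form of the unknown vectors and $A_e\in\Sym(U)$. Put
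\[
X_e=A_e-t_e\,{*}{*}\tp-c_ec_e\tp,
\]
and let $Z$ be the span of these matrices. Call an index \emph{strict} if it is $*$, or is $c_e$ for a strict inequality $e$. After rescaling, a finite set of constraints is satisfiable if and only if some psd form vanishes on their matrices $X_e$, and is positive on $*$ and on their strict indices.

For a subspace $K$, let $K\cdot U$ be the span of the matrices $pv\tp+vp\tp$ with $p\in K$ and $v\in U$. It is the kernel of the map from $\Sym(U)$ onto the symmetric tensors over $U/K$. Put
\[
K_0=\{0\},\qquad\qquad K_{i+1}=\face(Z+K_i\cdot U).
\]
This sequence increases, and by Lemma~\ref{lem:member} it reaches its limit $K$ within $|\Omega_T|$ steps. We claim that all finite sets of constraints are satisfiable if and only if $K$ contains no strict index.

For each $u\in K_i$ there are finitely many matrices $X_e$ such that every psd form vanishing on them also vanishes on $u$. This follows by induction on $i$, as $\varphi(p,p)=0$ implies $\varphi(p,v)=0$ for all $v$. So a strict index in $K$ yields an unsatisfiable finite set.

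Conversely, let $F$ be any finite set of atoms. The image of $Z|_F$ in the symmetric tensors over $\R^{D_F}/K|_F$ contains no non-zero psd element. Indeed, such an element would lift to a psd matrix in $Z+K\cdot U$ whose range is not included in $K$. By separation in finite dimension, some positive definite form on the quotient vanishes on this image. It lifts to a psd form on $\R^{D_F}$ that vanishes on $Z|_F$ and is positive on all vectors outside $K$. This proves the claim.

Finally, $(K_i\cdot U)|_F=K_i|_F\cdot\R^{D_F}$ is a sum of linear images of $K_i|_F$. So repeated use of Lemma~\ref{lem:compile} gives a circuit for $K|_F$, with $F$ rich over $T$. The set $D_F$ meets every $T$-orbit of $D$. By Lemma~\ref{lem:circuit} and~\cite{Tar}, we can test each strict index in $D_F$ for membership in $K$.
\end{proof}

\section{Undecidability of completely positive programming}\label{sec:cp}

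We prove Theorem~\ref{thm:cp} by adapting Burer's encoding of binary variables~\cite{Bur}. By~\cite{GHL23}, it is undecidable whether an orbit-finite system of linear inequalities over equality atoms has a finitary integer solution. The same holds for finitary $\{0,1\}$-solutions, since each unknown $x_c$ can be replaced by $\sum_\alpha x^+_{c,\alpha}-\sum_\alpha x^-_{c,\alpha}$.

Consider such a system $\vr a_b\cdot\vr x\geq t_b$ $(b\in B)$, with unknowns indexed by $C$. Add an index $*$, and let $L$ be the matrix whose rows are the linear forms
\[
x_*,\qquad x_c,\qquad x_*-x_c,\qquad \vr a_b\cdot\vr x-t_b\,x_*\qquad\quad(c\in C,\ b\in B).
\]
We ask for a finitary symmetric matrix $X$, indexed by $C\cup\{*\}$, such that
\[
LXL\tp\text{ is completely positive},\qquad X(*,*)=1,\qquad X(c,c)=X(*,c)\quad(c\in C).
\]
The equations can be expressed by additional diagonal entries, so this is a program of the required kind. A finitary $\{0,1\}$-solution $\vr x$, extended by $x_*=1$, gives the solution $X=\vr x\vr x\tp$.

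Conversely, let $X$ be a solution that is zero outside $E\times E$, where $E$ is finite. Restricted to the columns $E$, the matrix $L$ has finitely many distinct rows. Let $L_E$ consist of these rows. It is injective, as its rows include those of the identity matrix. Write $L_EXL_E\tp=\sum_if_if_i\tp$ with $f_i\geq0$. Each $f_i$ lies in the range of $L_E$, say $f_i=L_E\vr x_i$, and by injectivity $X=\sum_i\vr x_i\vr x_i\tp$.

Extend the $\vr x_i$ by zeros. They satisfy $L\vr x_i\geq0$. The equation for $c$ reads
\[
\sum_i\vr x_i(c)\,\bigl(\vr x_i(*)-\vr x_i(c)\bigr)=0,
\]
and its terms are nonnegative. So $\vr x_i(c)\in\{0,\vr x_i(*)\}$ for all $i$ and $c$. Since $X(*,*)=1$, some $\vr x_i(*)$ is positive, and $\vr x_i/\vr x_i(*)$ is a finitary $\{0,1\}$-solution of the system. \qed

\section{Conclusions}

Over equality and ordered atoms, an orbit-finite semidefinite program has the same solvability and supremum as a computable finite one, of polynomial size when atom dimension is fixed. Although ordered atoms offer no finite symmetry, averaging becomes valid once the face is known, and the face can be found by sweeps. We end with three questions.

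\begin{question}
Lemma~\ref{lem:lift} proves that a solution exists without constructing it. How many atoms does a smallest solution of a solvable program need?
\end{question}

\begin{question}
Lemma~\ref{lem:order} uses only the fixed point property of the automorphism group, but Lemma~\ref{lem:dich} uses the linear order. Is orbit-finite semidefinite programming decidable over the random graph, or over homogeneous trees?
\end{question}

\begin{question}
Theorem~\ref{thm:sos} takes the degree as input. If a refutation of some degree exists, is the least such degree bounded by a computable function of the constraints?
\end{question}

\appendix

\section{Missing proofs}

\subsection{Proof of Lemma~\ref{lem:rich} (Section~\ref{sec:marg})}\label{app:rich}

\begin{claim}\label{cl:mu}
Over any $2^d-1$ atoms there are $\mu_0,\dots,\mu_d$ such that $\mu_k$ is a formal linear combination of increasing $k$-tuples, $\mu_0$ is the empty tuple, and deleting any one coordinate turns $\mu_k$ into $\mu_{k-1}$.
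\end{claim}
\begin{proof}
We use induction on $d$, the case $d=0$ being trivial. Let $\gamma$ be the middle atom. Let $\lambda_i$ and $\rho_i$, for $i<d$, be given by the induction hypothesis on the atoms below and above $\gamma$, respectively. Writing concatenation as a product, put for $1\leq k\leq d$
\[
\mu_k=\sum_{i=1}^{k}\lambda_{i-1}\,\gamma\,\rho_{k-i}\ -\ \sum_{i=1}^{k-1}\lambda_i\,\rho_{k-i}.
\]
Then $\mu_1=\gamma$, as required. For $k\geq2$, deleting the $p$th coordinate turns each of the two sums into the corresponding sum for $k-1$, plus the term $\lambda_{p-1}\rho_{k-p}$. The two extra terms cancel.
\end{proof}

By Lemma~\ref{lem:member} it suffices to show that $\partial(Y|_F)=\partial Y$. Fix a type of sets of size at most $d$. As $F$ is rich, we can choose $S\subseteq F$ of this type so that every gap of $T'=T\cup S$ contains at least $2^d-1$ atoms of $F$. In each gap of $T'$, apply Claim~\ref{cl:mu} to $2^d-1$ of these atoms.

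Define a linear map $r:U\to\R^{D_F}$ as follows. Given $c\in D$, keep its atoms in $T'$. In each gap of $T'$, replace the $k$ atoms of $c$ lying there by the combination $\mu_k$ for that gap, and expand multilinearly. Let $\partial'$ denote marginals with respect to $T'$. The deletion property gives
\[
\partial'_{S'}\,r(c)=\mu(S')\sum_{S''}\partial'_{S''}\,c ,
\]
where $S''$ ranges over the $T'$-orbit of $S'$. Here $\mu(S')$ is the product, over the gaps $J$ of $T'$, of the coefficient of $S'\cap J$ in $\mu_{|S'\cap J|}$. Indeed, for each choice of positions in $c$ matching the type of $S'$, the terms of $r(c)$ that have $S'$ at these positions have total weight $\mu(S')$.

By linearity, the identity holds for every vector in place of $c$. Since $Y$ is $T'$-supported, Lemma~\ref{lem:member} for $T'$ yields $r(Y)\subseteq Y|_F$.

Finally, $r(c)$ is a combination, of total weight $1$, of elements of the $T'$-orbit of $c$. The map $\partial_S$ is constant on this orbit. Hence $\partial_S\,r(y)=\partial_Sy$ for all $y$, and so $\partial_S(Y|_F)=\partial_SY$. \qed

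\subsection{Proof of Lemma~\ref{lem:standard} (Section~\ref{sec:face})}\label{app:standard}

In this proof $d$ is the atom dimension of the input.

\para{Step 1 (finitary solutions)}

This step is skipped in the finitary variant. For equality atoms it follows~\cite{GHL22}.

Call a subset of $C$ \emph{summable} if its characteristic vector makes all the sums in Definition~\ref{def:sdp} finite. Summable sets are closed under subsets, finite unions and the action of $\Aut_T$. A \emph{cell} is a $(T\cup F_0)$-orbit with $|F_0|\leq2d$. We claim that a finitely supported vector makes all the sums finite if and only if it is a finite linear combination of characteristic vectors of summable cells.

The `if' direction is clear. For the converse, it suffices to consider the characteristic vector of one summable $F$-orbit $o$, where $F\supseteq T$. Let $c\in o$.

Over ordered atoms, $o$ is itself a cell. For each atom of $c$ outside $T$, put into $F_0$ this atom if it belongs to $F$, and otherwise the finite ends of the gap of $F$ containing it.

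Over equality atoms, let $F_0=(F\cap\supp(c))\setminus T$ and $F_1=F\setminus(T\cup F_0)$. Let $\hat o$ be the $(T\cup F_0)$-orbit of $c$. Then $o$ consists of the elements of $\hat o$ that have no atom in $F_1$. Take $\pi_0,\dots,\pi_d\in\Aut_{T\cup F_0}$ such that the sets $\pi_iF_1$ are pairwise disjoint. Each element of $\hat o$ avoids one of these sets, so $\hat o=\bigcup_i\pi_io$ is a summable cell. The $F$-orbits in $\hat o\setminus o$ are summable, and their elements have fewer atoms outside $F$ than $c$ has. The claim follows by induction on this number.

Take as new unknowns the pairs $(F_0,o)$ that describe summable cells. Give them the coefficients $\sum_{c\in o}\vr A(b,b',c)$ and $\sum_{c\in o}\vr s(c)$. By the claim, finitary vectors for the new program yield the same pairs $(\vr A\cdot\vr x,\ \vr s\cdot\vr x)$ as finitely supported vectors do for the old one.

The new program is computable in small time. Indeed, the set $\{c\in o\mid\vr A(b,b',c)\neq0\}$ is supported by $F'=T\cup F_0\cup\supp(b,b')$, and an $F'$-orbit is finite exactly when its elements have all their atoms in $F'$. So summability and the coefficients can be read off a small list of orbits, and likewise for $\vr s$.

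\para{Step 2 (ordered atoms and standard sets)}

A program over equality atoms is also a program over ordered atoms, with the same finitary solutions. Each $T$-orbit splits into a small number of orbits. We then embed $B$ and $C$ into standard sets, and extend $\vr A,\vr t,\vr s$ by zeros. Now $B$ has dimension $d$, and $C$ has dimension at most $2d$.

\para{Step 3 (a finitary matrix)}

Let $B^*=\{(b,S)\mid b\in B,\ S\subseteq\supp(b)\}$. Let $D_0$ be the set of pairs $(F_0,o)$, where $|F_0|\leq2d$ and $o$ is an $F_0$-orbit in $B^*$. We write such a pair simply as $o$. Up to an equivariant bijection, $D_0$ is a standard set of dimension $2d$ with a small number of orbits. As in Step~1, every $F$-orbit in $B^*$, for any finite $F$, occurs in $D_0$.

For a finitary symmetric matrix $X$ indexed by $D_0$, define a matrix $\Phi(X)$ indexed by $B$:
\[
\Phi(X)(b,b')=\sum_{S\subseteq\supp(b)\cap\supp(b')}\ \ \sum_{o\ni(b,S)}\ \ \sum_{o'\ni(b',S)}X(o,o') .
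\]
The map $\Phi$ is linear and equivariant. We have $\Phi(X)=\sum_SE_SXE_S\tp$, where $E_S(b,o)$ is $1$ if $(b,S)\in o$, and $0$ otherwise. Hence $\Phi$ sends psd matrices to psd matrices.

Conversely, an $F$-supported psd matrix indexed by $B$ is an $\Aut_F$-invariant psd form on $\R^{(B)}$. Lemma~\ref{lem:forms} represents it by a psd matrix $M$ indexed by $\Omega_F$. The elements of $\Omega_F$ are $F$-orbits in $B^*$, so $M$ can be regarded as a finitary matrix indexed by $D_0$. Equation~\eqref{eq:form} then says that the given matrix is $\Phi(M)$. Therefore, for finitary $\vr x$,
\[
\vr A\cdot\vr x-\vr t\succeq0\quad\Longleftrightarrow\quad\vr A\cdot\vr x-\vr t=\Phi(X)\ \text{ for some finitary }X\succeq0 .
\]

Put $D=D_0\uplus\{*,\oplus,\ominus\}$, and let $\Phi$ ignore the three new rows and columns. Let $Z'$ be the $T$-supported space of pairs $(X,\vr x)\in\Sym(U)\times\R^{(C)}$ such that
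\[
\Phi(X)=\vr A\cdot\vr x-X(*,*)\,\vr t,\qquad\qquad X(\oplus,\oplus)-X(\ominus,\ominus)=\vr s\cdot\vr x ,
\]
and let $Z$ be its projection to $\Sym(U)$. By the equivalence above, the values~\eqref{eq:standard} are exactly the values of the objective on solutions.

It remains to find generators of $Z$. Let $F$ be a small set that is rich over $T$ for the standard set $(D\times D)\uplus C$. The space $Z'|_F$ is defined by a small rational linear system, since the first equation need only be checked at one element of each $F$-orbit of $B\times B$. Compute a basis of $Z'|_F$. By Lemma~\ref{lem:rich} it generates $Z'$, and so its projection generates $Z$. \qed

\end{document}
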